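# How Biased Maximum Likelihood Divides Its Pulls Among Equally Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of the Biased Maximum Likelihood Estimation (BMLE) bandit algorithm assumes a unique best arm. We ask which allocations the algorithm approaches infinitely often when $m\ge2$ arms are tied for best. The answer is a subset of the simplex, and it passes through a cascade of phase transitions as the bias $\alpha(t)$ grows faster.

For $\alpha(t)=o(\sqrt t)$, one arm takes almost all pulls if and only if $\sum_t\alpha(t)t^{-3/2}<\infty$. Otherwise the limit set is exactly the union of the $d$-dimensional faces of the simplex, where $d<m$ is the largest integer for which $\sum_t t^{-1}(\alpha(t)/\sqrt t)^d$ diverges. Between $\sqrt t$ and $\sqrt{t\log\log t}$ it is the whole simplex, and beyond that it is the centre. At the scale $\sqrt{t\log\log t}$ we find the exact range of every arm's share, and we identify the limit set as a convex body under an explicit condition that always holds for $m\le3$.

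## 1 Introduction

A controller that acts on the maximum likelihood estimate of an unknown system may stop learning too early. Kumar and Becker [1] removed this defect by tilting the likelihood towards models with better optimal performance. The strength $\alpha(t)$ of the tilt need only satisfy $\alpha(t)\to\infty$ and $\alpha(t)/t\to0$. Liu, Hsieh, Bhattacharya and Kumar [2] applied the method to bandits, obtained closed-form indices for Bernoulli and Gaussian rewards, and bounded the regret in terms of $\alpha(t)$.

Their analysis takes the arm means to be distinct. This excludes the null hypothesis of a comparison of treatments, under which several arms are equally good. Regret says nothing about how such arms are treated, although their shares determine how much is learned about each. We therefore ask: *along a single run of BMLE, what is the set of limit points of the shares of the optimal arms?*

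This paper makes four contributions.

(i) For $\alpha(t)=o(\sqrt t)$, we show that the limit set is a single vertex or a skeleton of the simplex. A separate series test decides each dimension.

(ii) For the logarithmic biases used in [2], we find the almost sure growth of the second, third and subsequent largest counts.

(iii) For faster biases, we show that the limit set fills the simplex and then contracts to its centre, and we compute the contraction.

(iv) We find the exact almost sure regret constant in the presence of ties.

**Related work.** The closest work is by Cowan and Katehakis [3], whose inflated sample mean policy is the Gaussian BMLE index with $g=\alpha/2$. They found its almost sure regret for a unique optimal arm and left the constant under ties open. Their Remark 2 reports simulations and a heuristic suggesting a single transition at $\sqrt{t\log\log t}$, with equal sharing above it and fixation on one arm below it. We prove the first half of this picture. Below their threshold the behaviour is richer: permanent fixation requires a smaller bias, and there are $m-1$ phases in between.

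For other algorithms, ties have mainly been studied through convergence in probability or in law. UCB splits its pulls equally in probability [4]. Under Thompson sampling the shares converge in law to a nondegenerate limit described by a stochastic differential equation [5], and added optimism restores equal shares [6]. Variability of the allocation is studied as a criterion in [7]. These results do not describe almost sure limit sets, and we know of no earlier bandit algorithm whose limit set has been shown to be a skeleton of intermediate dimension.

Several ingredients have classical antecedents. Our first series is the one in Hirsch's test for the maximum of a random walk [8]. Lemma 1 adapts the monotonicity behind Weber's prevailing charge [9] to a time-varying index. Proposition 3 has the form of Chover's law for stable sums [10]. The function $\sum_i1/x_i-m^2$ in Proposition 4 appears in Tweedie's analysis of inverse Gaussian samples [11].

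## 2 Problem Setup

There are $N$ independent arms. Arm $i$ gives i.i.d. rewards with mean $\theta_i$ and a finite third absolute moment. The optimal arms are $[m]=\{1,\dots,m\}$, where $m\ge2$. They have mean $\theta^*$ and, as in both models of [2], a common variance $\sigma^2>0$.

After $t$ steps, let $N_i(t)$ be the number of pulls of arm $i$, let $p_i(t)$ be its empirical mean, and let $\mathcal H_t$ be the history. Write $N_{(1)}(t)\ge\dots\ge N_{(m)}(t)$ for the ordered counts of the optimal arms. We study

$$\mathcal C=\text{the set of limit points of }\ x(t)=\big(N_1(t)/t,\dots,N_m(t)/t\big).$$

Let $\Sigma$ be the probability simplex in $\mathbb R^m$. Its *$k$-skeleton* $\Sigma_k$ consists of the points with at most $k+1$ nonzero coordinates.

The bias $\alpha$ is positive and nondecreasing, with $\alpha(t)\to\infty$ and $\alpha(t)/t\to0$. We assume it is regularly varying: $\alpha(ut)/\alpha(t)\to u^\rho$ for all $u>0$ and some $\rho\in[0,1]$.

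For $i\le m$, let $W_i(n)$ be the sum of the first $n$ rewards of arm $i$, each centred by $\theta^*$ and divided by $\sigma$. We use three published results.

- **(F1)** [12] On a suitable probability space there are independent standard Brownian motions $B_1,\dots,B_m$ with $W_i(n)-B_i(n)=o(n^{1/3})$ almost surely.
- **(F2)** [13] For each $n$, the walk $W_i$ can be coupled with a Brownian motion $B$ so that $\mathbb E\max_{l\le n}|W_i(l)-B(l)|^3\le Cn$.
- **(F3)** [14] Almost surely, every sequence $T\to\infty$ has a subsequence along which $W_i(\lfloor sT\rfloor)/\sqrt{2T\log\log T}\to f_i(s)$ uniformly on $[0,1]$, for all $i\le m$. The limits are absolutely continuous, with $f_i(0)=0$ and $\sum_i\int_0^1(f_i')^2\le1$.

Constants $C$ and $c_1>0$ may change from line to line.

## 3 The BMLE Algorithm with Tied Arms

### 3.1 A Common Form for the Two Indices

After pulling each arm once, BMLE chooses at step $t+1$ the arm maximizing $\Psi\big(p_i(t),\alpha(t)/N_i(t)\big)$. Equal indices are ranked in a fixed order.

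The Gaussian index of [2] is $\Psi(p,r)=p+r/2$, and we allow it with any rewards as in Section 2. For Bernoulli rewards with means in $(0,1)$, the index of [2] is

$$(np+\alpha)\log(np+\alpha)+n\log n-(n+\alpha)\log(n+\alpha)-np\log(np).$$

This equals $\alpha\log\Psi(p,\alpha/n)$, where

$$\Psi(p,r)=\exp\int_0^1\log\frac{p+rv}{1+rv}\,dv .$$

In both cases $\Psi(p,0)=p$, and $\Psi(\theta_i,\cdot)$ is strictly increasing. For each fixed $p$, the limit of $\Psi(p,r)$ as $r\to\infty$ exceeds $\theta^*$. Also, $\Psi$ is continuously differentiable near $(\theta^*,0)$. The slope $\kappa=\partial_r\Psi(\theta^*,0)$ is $1/2$ for the Gaussian index and $(1-\theta^*)/2$ for the Bernoulli index.

### 3.2 First-Order Behaviour

Let $r_i\ge0$ solve $\Psi(\theta_i,r_i)=\theta^*$. Thus $r_i=0$ exactly for the optimal arms.

**Proposition 1** *Almost surely, $\alpha(t)/N_i(t)\to r_i$ for every arm. In particular, under the Gaussian index,*
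$$\frac1{\alpha(t)}\sum_i(\theta^*-\theta_i)N_i(t)\to\frac{N-m}{2}.$$

**Remark 1** The proof, in Appendix A, uses regular variation only through the inequality $\liminf_t\alpha((1-\delta)t)/\alpha(t)\ge1-\delta$. Positive concave functions also satisfy it, so this answers the question about the regret constant in [3].

Define the normalized bias and indices

$$a(t)=\frac{\kappa\alpha(t)}{\sigma},\qquad \varepsilon(t)=\frac{a(t)}{\sqrt t},\qquad I_i(t)=\frac{\Psi(p_i(t),\alpha(t)/N_i(t))-\theta^*}{\sigma}.$$

Proposition 1 gives $\mathcal C\subseteq\Sigma$. Together with the mean value theorem, it also gives, almost surely for $i\le m$,

$$I_i(t)=\frac{W_i(N_i(t))+(1+o(1))a(t)}{N_i(t)}.\tag{1}$$

Call a time $t$ *regular* if the optimal arms have received at least $t/2$ pulls and, for every $i\le m$,

$$\frac{W_i(N_i(t))+a(t)/2}{N_i(t)}\le I_i(t)\le\frac{W_i(N_i(t))+2a(t)}{N_i(t)},\tag{2}$$

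$$I_i(t+1)\le I_i(t)+\frac{2(a(t+1)-a(t))}{N_i(t)}\quad\text{if arm $i$ is not pulled at step }t+1.\tag{3}$$

By the same reasoning, almost surely all large times are regular.

## 4 Analysis of the Allocation

We first give three lemmas. For real $L>0$, put

$$D_i(L)=\sup_{s\ge L}\frac{-B_i(s)}{s}\ \ge0 .$$

This is the Brownian version of the worst underestimate of arm $i$ from its $L$-th pull onwards.

**Lemma 1** *There is an almost surely finite $L_0$ with the following property. Let $n$ be an integer, $L_0\le L\le n\le b^3$, and $a(T)\le b$. Suppose optimal arms $i\ne j$ both have at least $n$ pulls at time $T$, and $j$ received its $\lceil L\rceil$-th pull before $i$ did. Then*
$$D_i(L)\le\max\{D_i(n),D_j(n)\}+6b/L.$$

For $G\subseteq[m]$, $b^2\le n$ and $z\ge0$, let $E_k(G,b,n,z)$ be the event that, for every $L\in[b^2,n]$, at least $k$ arms $i\in G$ satisfy

$$D_i(L)\le z+\max_{j\in G}D_j(n)+6b/L .$$

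The $k$ arms may depend on $L$.

**Lemma 2** *For a constant $C$ depending only on $m$,*
$$\mathbb P\big(E_k(G,b,n,z)\big)\le C\,(bz+b/\sqrt n)^k .$$

**Remark 2** Among any $k+1$ arms, only one is first to reach a given count. Lemma 1 therefore shows that, when $a(T)\le b$ and $L_0\le b^2\le n\le b^3$,

$$N_{(k+1)}(T)\ge n\quad\Longrightarrow\quad E_k([m],b,n,0).\tag{4}$$

Taking $k=1$, $b=a(T)$ and $n$ a large multiple of $b^2$ shows that $N_{(2)}(T)/a(T)^2$ is bounded in probability.

**Lemma 3** *Suppose $\varepsilon(t)\to0$ and $\sum_t\varepsilon(t)/t=\infty$. There is $q>0$ such that, for every $j\le m$ and every event $A$,*
$$\liminf_{T\to\infty}\mathbb P\big(A\cap\{N_j(T)=N_{(1)}(T)\}\big)\ge q\,\mathbb P(A).$$

The lemmas are proved in Appendices B–D. We now state the main results.

**Proposition 2** *Suppose $\varepsilon(t)\to0$. Let $d$ be the largest $k\in\{0,\dots,m-1\}$ such that*
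$$\sum_t\frac1t\left(\frac{\alpha(t)}{\sqrt t}\right)^k=\infty .$$
*If $d=0$, then $x(t)$ converges almost surely to a random vertex of $\Sigma$. If $d\ge1$, then $\mathcal C=\Sigma_d$ almost surely.*

**Proposition 3** *If $\rho<1/2$, then for $1\le k\le m-1$, almost surely,*
$$\limsup_{t\to\infty}\frac{\log\big(N_{(k+1)}(t)/\alpha(t)^2\big)}{\log\log\alpha(t)}=\frac2k .$$

**Proposition 4** *Suppose $\liminf_t\varepsilon(t)>0$ and $\varepsilon(t)/\sqrt{2\log\log t}\to c\in[0,\infty]$. The following hold almost surely.*

*(a) If $c=0$, then $\mathcal C=\Sigma$.*

*(b) If $0<c<\infty$, then for every $i\le m$ the lower and upper limits of $N_i(t)/t$ are the two roots $y_-<y_+$ of*
$$c^2(my-1)^2=y(1-y).$$
*Moreover, $\mathcal C$ contains*
$$\mathcal B_c=\Big\{x\in\Sigma:\ \sum_{i}\frac1{x_i}\le m^2+\frac1{c^2}\Big\},$$
*and $\mathcal C=\mathcal B_c$ whenever $4c^2\ge m-3$.*

*(c) If $c=\infty$, then $x(t)\to(1/m,\dots,1/m)$.*

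*The convergence in (c) holds in probability whenever $\varepsilon(t)\to\infty$.*

**Proof Sketch:** A trailing arm reaches order $t$ pulls if its walk stays above roughly $-a(t)$ for that long. This has probability of order $\varepsilon(t)$. Hence $k$ arms join the leader during one doubling of time with probability of order $\varepsilon(t)^k$.

Lemmas 1 and 2 show that repeated changes of leader offer no cheaper route. Lemma 3 shows that every arm leads often enough for all the faces to be visited. For Proposition 4, we pass to the deterministic limits in (F3) and bound the energy needed to separate the indices. Full proofs are in Appendices E–G. □

## 5 Examples

Table 1 applies the results to standard schedules, specified for large $t$.

**Table 1:** Almost sure limit set of the shares of $m$ tied optimal arms.

| Bias $\alpha(t)$ | Limit set $\mathcal C$ |
|---|---|
| $(\log t)^\chi$ with $\chi>0$, or $t^\rho$ with $0<\rho<1/2$ | one random vertex |
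| $\sqrt t/(\log t)^\gamma$ with $\gamma>1$ | one random vertex |
| $\sqrt t/(\log t)^\gamma$ with $0<\gamma\le1$ | $\Sigma_d$, where $d=\min\{\lfloor1/\gamma\rfloor,m-1\}$ |
| $\sqrt t\,(\log\log t)^\gamma$ with $0\le\gamma<1/2$ | $\Sigma$ |
| $(c\sigma/\kappa)\sqrt{2t\log\log t}$ with $c>0$ and $4c^2\ge m-3$ | $\mathcal B_c$ |
| $\sqrt t\,(\log\log t)^\gamma$ with $\gamma>1/2$, or $t^\rho$ with $1/2<\rho<1$ | the centre |

The experiments in [2] select $(\log t)^{1.5}$ and $(\log t)^2$. Both produce a permanent winner, while the other optimal arms typically receive only $O(\alpha(t)^2)$ pulls.

With $\alpha(t)=\sqrt t/\log t$, every pair of optimal arms approaches every division of the pulls infinitely often. Yet the third largest share tends to zero.

With $\alpha(t)=\sqrt t\,(\log\log t)^{1/4}$, which lies below the threshold suggested in [3], the shares become equal in probability. Nevertheless, almost every run approaches every point of the simplex infinitely often.

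## 6 Concluding Remarks

All the schedules considered here give optimal average reward, but they divide the pulls among optimal arms in very different ways. For the schedules covered by Propositions 2 and 4, the shares converge almost surely exactly when $\sum_t\alpha(t)t^{-3/2}<\infty$ or $\alpha(t)/\sqrt{t\log\log t}\to\infty$.

One case within that range is incomplete. When $0<4c^2<m-3$, we know the exact range of each coordinate and that $\mathcal B_c\subseteq\mathcal C$, but we have not determined $\mathcal C$. It is also open whether a similar cascade governs the choice among optimal policies in the Markov chain setting of [1].

# Appendix

## A Proof of Proposition 1

We use the following pigeonhole fact several times.

**(P)** Fix $\delta\in(0,1)$. For all large $t$, there is $s\in[(1-\delta)t,t)$ such that the arm chosen at step $s+1$ already has at least $\delta t/(2N)$ pulls.

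At such a time, the strong law and $\alpha(t)=o(t)$ show that the chosen arm has $\Psi$-index at most $\theta^*+o(1)$. The same bound then holds for every arm. An arm pulled only finitely often would have an index tending to a limit above $\theta^*$. Hence every arm is pulled infinitely often, and $p_i(t)\to\theta_i$.

The bound on the index now gives $\alpha(s)/N_i(s)\le r_i+o(1)$. Therefore $\alpha((1-\delta)t)/N_i(t)\le r_i+o(1)$. Letting $\delta\downarrow0$ yields $\limsup_t\alpha(t)/N_i(t)\le r_i$, which settles the optimal arms.

If a suboptimal arm $i$ is chosen at step $s+1$, its index is at least that of arm 1, and so at least $p_1(s)=\theta^*+o(1)$. Thus $\alpha(s)/N_i(s)\ge r_i-o(1)$. Applying this at its last pull up to time $t$ gives $N_i(t)\le1+\alpha(t)/(r_i-o(1))$.

Finally, $r_i=2(\theta^*-\theta_i)$ for the Gaussian index. □

## B Proof of Lemma 1

Put $D_i^W(n)=\sup_{l\ge n}(-W_i(l)/l)$. By (F1), we can choose $L_0$ so that all times from $L_0$ onwards are regular and

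$$|D_i(L)-D_i^W(\lceil L\rceil)|\le L^{-2/3}\qquad(L\ge L_0,\ i\le m).\tag{5}$$

Let $g(t)=\min\{I_i(t),I_j(t)\}$. At each step, some arm attaining this minimum is not pulled. Indeed, if the pulled arm attains it, then the two indices are equal. Once both arms have at least $L$ pulls, (3) therefore gives

$$g(t+1)\le g(t)+2\big(a(t+1)-a(t)\big)/L .$$

Fix an integer $l\in[L,n]$ and let $t\le T$ be the time of the $l$-th pull of arm $i$. Both arms have at least $L$ pulls at that time. By (2), $g(t)\le W_i(l)/l+2b/L$. Summing the increments up to $T$ gives

$$g(T)\le W_i(l)/l+4b/L .$$

On the other hand, (2) gives $g(T)\ge-\max\{D_i^W(n),D_j^W(n)\}$. Since $l$ was arbitrary,

$$D_i^W(\lceil L\rceil)\le\max\{D_i^W(n),D_j^W(n)\}+4b/L .$$

Apply (5) on both sides and use $n^{-2/3}\le L^{-2/3}\le b/L$. □

## C Proof of Lemma 2

**Step 1: time inversion.** The processes $\beta_i(u)=(u/b)B_i(b^2/u)$ are independent standard Brownian motions, and

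$$\max_{v\le b^2/L}(-\beta_i(v))=bD_i(L).$$

Put $u_0=b^2/n$. We may assume $u_0\le1/2$, since otherwise the bound is trivial. Define

$$h=bz+6u_0+2\max_{j\in G}\max_{v\le u_0}|\beta_j(v)|,\qquad Z_i(v)=\max_{0\le w\le v}\big(\beta_i(u_0)-\beta_i(u_0+w)\big).$$

The $Z_i$ are running maxima of Brownian motions independent of $h$, and $\mathbb Eh^k\le C(bz+\sqrt{u_0})^k$. On $E_k(G,b,n,z)$,

$$\text{for every }v\le1/2,\text{ at least $k$ arms of $G$ satisfy }Z_i(v)\le h+6v.\tag{6}$$

It suffices to show that (6) has probability at most $Ch^k$ for each fixed $h\in(0,1/2]$.

**Step 2: a covering by intervals.** Let $y_l=2^lh$, and let $J$ be the largest index with $y_J\le1/2$. Let $\tau_{i,l}=\inf\{v:Z_i(v)>7y_l\}$ and $\tau_{i,-1}=0$. The increments $\xi_{i,l}=\tau_{i,l}-\tau_{i,l-1}$ are independent. By the reflection principle, $\mathbb P(\xi_{i,l}\ge s)\le Cy_l/\sqrt s$.

Take weights $w_0=1/2$ and $w_l=\sqrt{y_l}/8$ for $1\le l\le J$. Their sum is less than 1. Say that the pair $(i,l)$ *covers* $j$ if $l\le j\le J$ and $\xi_{i,l}\ge w_ly_j$. Each pair covers a possibly empty integer interval with left endpoint $l$, and

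$$\mathbb P\big((i,l)\text{ covers }j\big)\le\begin{cases}Ch\,y_j^{-1/2},&l=0,\\[2pt] Cy_l^{3/4}y_j^{-1/2},&l\ge1.\end{cases}\tag{7}$$

Under (6), for each $j\le J$ at least $k$ arms have $\tau_{i,j}\ge y_j$. For each such arm, some pair $(i,l)$ covers $j$, because the weights sum to less than 1. So every $j\in\{0,\dots,J\}$ is covered at least $k$ times.

**Step 3: disjoint chains.** Sweep $j$ from $0$ to $J$, holding $k$ distinct pairs that cover $j$ and replacing a pair only when its interval ends. This produces $k$ disjoint families, each covering $\{0,\dots,J\}$.

A minimal subcover of one family is a *chain* $(i_1,l_1),\dots,(i_p,l_p)$. Here $0=l_1<\dots<l_p$, and $(i_s,l_s)$ covers $l_{s+1}-1$, with $l_{p+1}=J+1$. By (7) and $y_J>1/4$, a specified chain occurs with probability at most

$$Ch\prod_{s=2}^pCy_{l_s}^{1/4}.$$

The sum of these bounds over all chains is at most

$$Cmh\prod_{l=1}^J\big(1+Cmy_l^{1/4}\big)\le C'h,$$

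because $\sum_{l\le J}y_l^{1/4}$ is bounded by an absolute constant. Chains with no pair in common occur independently. A union bound over $k$-tuples of such chains gives $(C'h)^k$. □

## D Proof of Lemma 3

The hypotheses force $\rho=1/2$ and $\sum_l\varepsilon(2^l)=\infty$. In particular, $a(t)=t^{1/2+o(1)}$. Take $j=1$; the argument is the same for each optimal arm.

Fix a large integer $K$ and a small $\gamma>0$. Given $T$, let $l_1$ be the largest integer with $4m2^{l_1+2K}\le T$. Let $l_0$ be the largest integer with $\sum_{l=l_0}^{l_1}\varepsilon(2^l)\ge\gamma$. As $T\to\infty$,

$$l_0\to\infty,\qquad\sum_{l_0\le r\le\log_2T}\varepsilon(2^r)\to\gamma .$$

For $l_0\le l\le l_1$ and $l+2K\le r\le\log_2T$, define three events.

- $F_l$: we have $B_1(s)\ge-a(2^l)/4$ for all $s\le2^{l+2K}$.
- $U_l$: each $i\in\{2,\dots,m\}$ has an integer $n_i\in[2^l,2^{l+K})$ with $B_i(n_i)\le-2^{l/2}$.
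- $X_{l,r}=E_1\big(\{2,\dots,m\},b_{l,r},2^r,D_1(2^r)\big)$, where $b_{l,r}=\max\{a(4m2^r),2^{(l+K)/2}\}$.

Let $H_T$ be the event that, for some $l$, both $F_l$ and $U_l$ occur and no $X_{l,r}$ occurs.

**Step 1: almost surely, for large $T$, $H_T$ implies that arm 1 leads at time $T$.** Consider times in $[2^l,4m2^{l+2K}]$. By (2) and (F1), $I_1$ is positive while $N_1\le2^{l+2K}$, and $I_i$ is negative when $N_i=n_i$. So in this period no other optimal arm passes $n_i$ before arm 1 has $2^{l+2K}$ pulls. The optimal arms receive at least half of all pulls, so arm 1 reaches that count within the period, and hence by time $T$.

Suppose another optimal arm $i$ later draws level with arm 1, for the first time at $t\le T$. Let their common count lie in $[2^r,2^{r+1})$. Then $r\ge l+2K$ and $t\le4m2^r$. Arm 1 reached every count in $[2^{l+K},2^r]$ before arm $i$ did. Lemma 1 then implies $X_{l,r}$, a contradiction.

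**Step 2: the probability of $H_T$.** Let $\tau(y)$ be the first time $B_1$ reaches $-y$. The event $F_l$ contains

$$\big\{\tau(a(2^l)/4)-\tau(a(2^{l-1})/4)>2^{l+2K}\big\}.$$

These events are independent. Since $a(2^{l-1})/a(2^l)\to2^{-1/2}$, they have probabilities at least $c_12^{-K}\varepsilon(2^l)$. Hence $\mathbb P(\bigcup_lF_l)\ge1-\exp(-c_12^{-K}\gamma)$.

Let $F_l'$ be the event that $l$ is the first index in $[l_0,l_1]$ for which $F_l$ occurs. It depends only on $B_1$ up to time $2^{l+2K}$. By the Markov property at that time, with $B$ a fresh Brownian motion,

$$\mathbb E[D_1(2^r)\mid F_l']\le\frac{a(2^l)}{2^r}+\mathbb E\sup_{v\ge0}\frac{|B(v)|}{\max\{v,2^r\}}\le C2^{-r/2}.$$

Apply Lemma 2 conditionally on $B_1$. For large $T$,

$$\mathbb P\Big(\bigcup_rX_{l,r}\Bigm|F_l'\Big)\le C\sum_r\big(\varepsilon(2^r)+2^{(l+K-r)/2}\big)\le C(\gamma+2^{-K/2}),$$

where $C$ does not depend on $K$ or $\gamma$. The event $U_l$ is independent of $B_1$. By scaling and recurrence, its probability exceeds $3/4$ when $K$ and $l$ are large. Choose $K$ and $\gamma$ so that the last display is also at most $1/4$. Then, for large $T$,

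$$\mathbb P(H_T)\ge q:=\tfrac12\big(1-\exp(-c_12^{-K}\gamma)\big).$$

**Step 3: intersection with $A$.** For fixed $s_0$, the processes $B_i(s_0+\cdot)-B_i(s_0)$ also satisfy (F1). Define $H_T$ using these processes. It is then independent of $\mathcal F_{s_0}=\sigma(B_i(s):s\le s_0,\ i\le m)$, so

$$\liminf_T\mathbb P(A\cap H_T)\ge q\,\mathbb P(A)-\mathbb E\big|\mathbb P(A\mid\mathcal F_\infty)-\mathbb P(A\mid\mathcal F_{s_0})\big|.$$

By Step 1, the same lower bound holds with $H_T$ replaced by $\{N_1(T)=N_{(1)}(T)\}$. The last term tends to zero as $s_0\to\infty$, by martingale convergence. □

## E Proof of Proposition 2

The series $\sum_t\varepsilon(t)^k/t$ and $\sum_l\varepsilon(2^l)^k$ converge or diverge together, because $\alpha$ is monotone.

### E.1 Convergent series

Suppose the series converges for some $1\le k\le m-1$, and fix $\delta>0$. If $N_{(k+1)}(t)\ge\delta t$ for some $t\in[2^{l-1},2^l]$, then $N_{(k+1)}(2^l)\ge n_l:=\lfloor\delta2^{l-1}\rfloor$.

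Put $b_l=\max\{a(2^l),n_l^{1/3}\}$. Then $\sum_l(b_l/\sqrt{n_l})^k<\infty$. By (4), Lemma 2 and the Borel–Cantelli lemma, the event above occurs for only finitely many $l$. Thus $N_{(k+1)}(t)=o(t)$ almost surely.

Taking $k=d+1$ gives $\mathcal C\subseteq\Sigma_d$; for $d=m-1$ this inclusion is automatic. If $d=0$, every limit point is a vertex. Since $x(t+1)-x(t)\to0$, there is only one.

### E.2 Divergent series

Let $d\ge1$. Then $\rho=1/2$ and Lemma 3 applies. Fix $x\in\Sigma$ whose support $S$ has $d+1$ elements, and fix $j\in S$. Such points contain a countable dense subset of $\Sigma_d$, and $\mathcal C$ is closed. It therefore suffices to show that $x\in\mathcal C$ almost surely.

**Step 1: there are enough starting opportunities.** For $K\ge1$, let $R_t$ be the event that

$$N_j(t)\ge\frac t{2m},\qquad|W_j(N_j(t))|\le K\sqrt t,\qquad|W_i(N_i(t))|\le Ka(t)\quad(i\in[m]\setminus\{j\}).$$

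By Remark 2 and Kolmogorov's maximal inequality,

$$\delta_K:=\limsup_t\mathbb P\big(\{N_j(t)=N_{(1)}(t)\}\setminus R_t\big)\to0\qquad(K\to\infty).$$

Let $Y_K=\sum_l\varepsilon(2^l)^d\,\mathbf 1_{R_{2^l}}$, and let $A=\{Y_K\le y\}$ for a finite $y$. If $q\mathbb P(A)>\delta_K$, Lemma 3 gives $\liminf_t\mathbb P(A\cap R_t)>0$. Then $\mathbb E[Y_K\mathbf 1_A]=\infty$, which is impossible. Hence

$$\mathbb P(Y_K<\infty)\le\delta_K/q.\tag{8}$$

**Step 2: an event that steers the allocation.** Fix $0<\eta<\min_{i\in S}x_i$. Choose an integer $M\ge2$ with $a(Mt)\ge2(K+1)a(t)$ for large $t$. For $i\le m$, put

$$u=\lceil M/\eta\rceil t,\qquad n_i=\lceil x_iu\rceil,\qquad n_i'=n_i+Mt,\qquad\lambda=2m(K+1).$$

Let $\Omega_t$ be the event that the following conditions hold.

1. For $i\in S\setminus\{j\}$, we have $W_i(n)\ge-(K+1)a(t)$ whenever $N_i(t)\le n\le n_i$.
2. We have $W_j(n)\ge-(K+1)\sqrt t$ whenever $N_j(t)\le n\le n_j$.
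3. For all $i\le m$, we have $W_i(n_i')\le-\lambda n_i'/\sqrt t-\sqrt t$.

Given $\mathcal H_t$, the unobserved rewards form independent fresh walks. Work on $R_t$.

For $i\in S\setminus\{j\}$, it suffices that the fresh walk stays above $-a(t)$ for $n_i-N_i(t)\in[t,u]$ steps and lies below $-C\sqrt t$ after a further $Mt$ steps. For Brownian motion, the corresponding event with barrier $-a(t)/2$ and terminal bound $-(C+1)\sqrt t$ has probability at least $c_1\varepsilon(t)$, by the reflection principle. By (F2), the coupling error exceeds $a(t)/2$ with probability $O(t/a(t)^3)=o(\varepsilon(t))$.

For each remaining arm, the same comparison gives a probability bounded away from zero. Thus, for large $t$,

$$\mathbb P(\Omega_t\mid\mathcal H_t)\ge c_1\varepsilon(t)^d\quad\text{on }R_t.\tag{9}$$

**Step 3: the effect of this event.** Choose an integer $C_2$ with $C_2t>2\sum_in_i'$ for large $t$. Suppose $R_t\cap\Omega_t$ occurs and all times in $[t,C_2t]$ are regular. For large $t$, (2) gives the following at all times in $[Mt,C_2t]$:

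- An arm $i\in S$ with at most $n_i$ pulls has $I_i\ge-\lambda/\sqrt t$.
- An optimal arm with exactly $n_i'$ pulls has $I_i<-\lambda/\sqrt t$, since $a(C_2t)=o(\sqrt t)$.

No arm has $n_i'$ pulls before time $Mt$. Hence, up to time $C_2t$, no optimal arm passes $n_i'$ until every $i\in S$ has reached $n_i$. This must happen by time $C_2t$, because the optimal arms receive at least half of the pulls. So the following event occurs:

$$V_t=\{\text{at some }s\in[t,C_2t],\ \ n_i\le N_i(s)\le n_i'\text{ for all }i\le m\}.$$

**Step 4: conclusion.** Let $V_t'$ be the union of $V_t$ and the event that some time in $[t,C_2t]$ is irregular. It is determined by $\mathcal H_{C_2t}$, and by Step 3 it satisfies the bound (9).

Take $t=2^l$, and split the indices $l$ into residue classes modulo $\lceil\log_2C_2\rceil$. On $\{Y_K=\infty\}$, the conditional probabilities have infinite sum in some class. Lévy's conditional Borel–Cantelli lemma shows that $V'_{2^l}$ occurs infinitely often. There are only finitely many irregular times, so $V_{2^l}$ also occurs infinitely often.

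Consequently, on $\{Y_K=\infty\}$, the set $\mathcal C$ has a point within $O(m\eta)$ of $x$. Let $K\to\infty$ in (8), and then let $\eta\downarrow0$. □

## F Proof of Proposition 3

**Upper bound.** Fix $\delta>0$ and take $b=2^r$ and $n=\lceil4^rr^{2/k+\delta}\rceil$. Lemma 2 bounds the probability of $E_k([m],b,n,0)$ by $Cr^{-1-k\delta/2}$, which is summable. By (4), almost surely for all large $r$, we have $N_{(k+1)}(t)<n$ whenever $2^{r-1}<a(t)\le2^r$.

**Lower bound.** Let $G$ be any set of $k$ optimal arms, and put $n_r=4^rr^{2/k}$. Consider the event that each $B_i$, $i\in G$, takes longer than $n_r$ between its first visits to $-2^{r-1}$ and $-2^r$. These events are independent over $r$ and have probability at least $c_1/r$. So infinitely many occur, almost surely for every $G$.

For such an $r$, let $t$ be the first time with $a(t)\ge2^{r+3}$. By (2) and (F1), at times in $[t,2t]$ an arm $i\in G$ with at most $n_r$ pulls has

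$$I_i\ge2^r/n_r=t^{-\rho+o(1)}.$$

By (P), at some $s\in[t,2t)$ the chosen arm has at least $t/(2N)$ pulls. That arm is optimal, and its normalized index is at most $t^{-1/2+o(1)}$ by the law of the iterated logarithm. Since $\rho<1/2$, every arm of $G$ has more than $n_r$ pulls at time $s$.

Choose $G$ to omit the arm whose share tends to one by Proposition 2. Then $N_{(k+1)}(s)>n_r$, while $\alpha(s)$ is of order $2^r$. □

## G Proof of Proposition 4

### G.1 Equal shares

Let $\omega_T=\max_{i\le m,\,n\le T}|W_i(n)|/a(T)$. It tends to zero in probability if $\varepsilon(t)\to\infty$, and almost surely if $c=\infty$.

Suppose $N_i(T)\ge(1/m+\delta)T$ for some $i\le m$. Let $s+1\le T$ be the last pull of arm $i$. For large $T$ we have $s\ge T/m$, and so $a(s)\ge a(T)/(2m)$. By (1),

$$I_l(s)=\big(1+o(1)+O(\omega_T)\big)\frac{a(s)}{N_l(s)}\qquad(l\le m).$$

Some optimal arm $j$ has $N_j(s)\le T/m$. If $\omega_T$ is small, then $I_j(s)>I_i(s)$, a contradiction. This proves (c) and the statement about convergence in probability.

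### G.2 Points that are approached

Let $c<\infty$, so that $\rho=1/2$. Fix $x$ in the relative interior of $\Sigma$ with $c^2(\sum_i1/x_i-m^2)<1$. Put $\mu_i=m-1/x_i$, so that $\sum_ix_i\mu_i^2=\sum_i1/x_i-m^2$.

For small $\eta>0$, set

$$\bar x_i=x_i+\eta<1,\qquad f_i(s)=\mu_i\min\{s,\bar x_i\},\qquad\mathcal E=\sum_i\bar x_i\mu_i^2 .$$

Choose $\eta$ and $\delta>0$ so that $(1+\delta)c^2\mathcal E<1$.

Let $T_l=\lceil\exp(l^{1+\delta})\rceil$ and $u_l=T_1+\dots+T_{l-1}$. Write $B=(B_1,\dots,B_m)$. The processes

$$s\mapsto\frac{B(u_l+sT_l)-B(u_l)}{a(T_l)},\qquad0\le s\le1,$$

are independent. By the Cameron–Martin formula and symmetry, the $l$-th process lies within uniform distance $\zeta$ of $f$ with probability at least

$$e^{-\varepsilon(T_l)^2\mathcal E/2}\ \mathbb P\Big(\sup_{s\le1}|B(s)|\le\zeta\varepsilon(T_l)\Big)\ge l^{-(1+\delta)c^2\mathcal E-o(1)}.$$

These probabilities have infinite sum for every $\zeta>0$. Removing the shift $u_l$ changes the numerator by $O(\sqrt{u_l\log T_l})=o(\sqrt{T_l})$, almost surely. By the second Borel–Cantelli lemma and (F1), there is almost surely a sequence $T\to\infty$ along which $W_i(\lfloor sT\rfloor)/a(T)\to f_i(s)$ uniformly.

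Along this sequence, suppose an optimal arm $i$ has more than $\bar x_iT$ pulls at time $T$. It was then chosen at a step $t+1\le T$ with $N_i(t)=\lfloor\bar x_iT\rfloor$. Some optimal arm $j$ has $N_j(t)\le x_jt$. With $s=t/T\in[x_i,1]$, equation (1) gives

$$\frac{T\,I_j(t)}{a(T)}\ge\mu_j+\frac{\sqrt s-o(1)}{x_js}\ge m-o(1),\qquad\frac{T\,I_i(t)}{a(T)}\le\mu_i+\frac1{\bar x_i}+o(1).$$

Since $\mu_i+1/\bar x_i<m$, arm $i$ could not have been chosen. Hence $N_i(T)\le\bar x_iT$ for all $i\le m$.

Letting $\eta\downarrow0$ gives $x\in\mathcal C$. Taking a countable dense set of such $x$ proves (a) and the inclusion $\mathcal B_c\subseteq\mathcal C$.

### G.3 An energy inequality

Let $0<c<\infty$. We first show that all shares are eventually bounded away from zero.

By (P) and (F3), at some $s\in[t/2,t)$ the largest normalized index is at most $Ca(t)/t$. By (F3), $|W_i(n)|\le(\sqrt{n/t}+o(1))\sqrt{2t\log\log t}$ uniformly for $n\le t$. With $z=N_i(s)/t$, inequality (2) gives

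$$\frac c{2\sqrt2}\le\sqrt z+Ccz+o(1).$$

So $N_i(t)\ge\delta_0t$ for large $t$, for some $\delta_0>0$.

Now let $x(T)\to x$ along a sequence. Pass to a subsequence on which (F3) holds and $N_i(\lfloor sT\rfloor)/T\to n_i(s)$ uniformly. The $n_i$ are nondecreasing and Lipschitz, with

$$\sum_in_i(s)=s,\qquad n_i(s)\ge\delta_0s,\qquad n_i(1)=x_i.$$

By (1), the rescaled indices converge locally uniformly on $(0,1]$ to

$$\iota_i(s)=\frac{f_i(n_i(s))+c\sqrt s}{n_i(s)}.$$

Let $\lambda=\max_i\iota_i$. Then $n_i$ is locally constant wherever $\iota_i<\lambda$. Define

$$\Gamma(s)=\sum_in_i(s)\big(\lambda(s)-\iota_i(s)\big),\qquad g_i(v)=f_i'(v)-\frac{f_i(v)}v .$$

The functions $\iota_i$, $\lambda$ and $\Gamma$ are locally absolutely continuous, and $\Gamma(s)=O(\sqrt s)$ as $s\downarrow0$.

The following computation holds for almost every $s$. Let $P=\{i:\dot n_i>0\}$ and $\nu=\sum_{i\in P}n_i$. For $i\in P$, the nonnegative function $\lambda-\iota_i$ vanishes at $s$, and so does its derivative. For $i\notin P$, the $i$-th term of $\Gamma$ has derivative $n_i\dot\lambda-c/(2\sqrt s)$. Therefore

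$$\dot\Gamma\le(s-\nu)\dot\lambda .$$

Since $\sum_i\dot n_i=1$, some $j\in P$ has $\dot n_j\ge n_j/\nu$. For this arm,

$$\begin{aligned}\dot\lambda=\dot\iota_j&=\dot n_j\Big(\frac{g_j(n_j)}{n_j}-\frac{c\sqrt s}{n_j^2}\Big)+\frac{c}{2\sqrt s\,n_j}\\
&\le\dot n_j\Big(\frac{g_j(n_j)}{n_j}-\frac{c\sqrt s\,(1-\nu/(2s))}{n_j^2}\Big)\le\frac{\dot n_j\,g_j(n_j)^2}{4c\sqrt s\,(1-\nu/(2s))}.\end{aligned}$$

Because $s-\nu\le s(1-\nu/(2s))$ and $s\le1$, we obtain $4c\dot\Gamma\le\sum_ig_i(n_i)^2\dot n_i$.

Integrate this inequality, using $g_i^2=(f_i')^2-(f_i^2/v)'$ and $f_i(v)^2/v\to0$ as $v\downarrow0$. With $e_i=\lambda(1)-\iota_i(1)\ge0$, the energy bound in (F3) gives

$$1\ge\sum_i\frac{f_i(x_i)^2}{x_i}+4c\sum_ix_ie_i .$$

Now $f_i(x_i)/x_i=\lambda(1)-e_i-c/x_i$. Let $V$ be the variance of the numbers $e_i+c/x_i$ under the weights $x_i$. The first sum is at least $V$, so

$$1\ge V+4c\sum_ix_ie_i.\tag{10}$$

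### G.4 Completion of part (b)

Put $y=x_1$ and $\bar e=\sum_{i\ge2}x_ie_i/(1-y)$. The variance $V$ is at least the variance between arm 1 and the other arms taken together. Hence

$$V\ge y(1-y)\Big(e_1-\bar e+\frac{c(1-my)}{y(1-y)}\Big)^2\ge\frac{c^2(1-my)^2}{y(1-y)}+2c(1-my)(e_1-\bar e).\tag{11}$$

If $y\le1/m$, the last term is at least $-2c\sum_ix_ie_i$. Then (10) gives $c^2(1-my)^2\le y(1-y)$. Thus $\liminf_tx_1(t)\ge y_-$.

The upper limit of $x_1(t)$ is at least $1/m$ by G.2. It is attained along times at which arm 1 is about to be pulled, and for such a sequence $e_1=0$. The last term of (11) is then nonnegative, so (10) gives $\limsup_tx_1(t)\le y_+$.

Both bounds are attained. Indeed, for $x=\big(y,\frac{1-y}{m-1},\dots,\frac{1-y}{m-1}\big)$,

$$\sum_i\frac1{x_i}-m^2=\frac{(my-1)^2}{y(1-y)},$$

so this point lies in $\mathcal B_c\subseteq\mathcal C$ when $y=y_\pm$. The same argument applies to every optimal arm.

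Finally, expand $V$ in (10) and discard the variance of the $e_i$. This gives

$$1\ge c^2\Big(\sum_i\frac1{x_i}-m^2\Big)+2c\sum_ie_i\big(1-(m-2)x_i\big).$$

Every $x\in\mathcal C$ has $x_i\le y_+$. So $\mathcal C\subseteq\mathcal B_c$ whenever $(m-2)y_+\le1$. This always holds for $m\le3$. For $m\ge4$, substituting $y=1/(m-2)$ into the quadratic shows that it is equivalent to $4c^2\ge m-3$. □
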